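# Co-moving DICE: Optimal rates for learning population dynamics without density assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the gradient field that moves a population can be learned from unpaired snapshots when nothing is assumed about the initial law. The Discrete Inverse Continuity Equation (DICE) method is known to be first-order accurate, given exact marginals whose densities are bounded above and below. We introduce co-moving DICE, which repeatedly minimizes a quadratic loss in coordinates that follow the current estimate of the flow. Let the field be $\alpha$-smooth in space and $\beta$-smooth along trajectories, with $\alpha\ge\beta/(\beta+1)$. From exact marginals, the method has order $\beta$ on every time grid, including for singular laws. From samples, it attains the minimax rate, up to a logarithm in one critical dimension. Dropping the lower bound on the density leaves this rate unchanged if $d>2\alpha+2$ and makes its sampling term strictly slower if $d<2\alpha+2$. The condition on $\alpha$ is sharp.

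## 1 Introduction

### 1.1 Learning vector fields from snapshots of general populations

Suppose particles follow a gradient field $\nabla s^*(t,\cdot)$, and their law $\rho(t)$ is observed at times that are at most $h$ apart. Blickhan, Berman, Stuart, and Peherstorfer (2025) proposed the DICE loss for recovering the field. Their main result, Proposition 9, bounds the $L^2(\rho(t))$ error of the learned field by $Ch$ at all times. It assumes exact marginals, with a density that is bounded above and below and twice differentiable in time.

These hypotheses exclude populations with a moving support and populations on lower-dimensional sets. The difficulty lies in the loss itself. For a moving point mass, a potential can be flat at the current position and arbitrarily large at the next, so the DICE loss is unbounded below.

We place assumptions on the motion only. With $N$ samples per snapshot and $n=N/h$, we show that the optimal mean squared error is

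$$
h^{2\beta}+n^{-2/(\gamma+3/\beta)},\qquad \gamma=\max\Big\{4,\;2+\frac{d-2}{\alpha}\Big\}. \tag{1}
$$

If the density is bounded below, the $4$ becomes a $2$. In each case our upper bound has an extra logarithm when the two entries of the maximum are equal.

### 1.2 Literature review

**Quadratic losses for the continuity equation.** Action Matching (Neklyudov et al., 2023) learns the field from a quadratic objective in continuous time. Berman et al. (2024) combine it with higher-order quadrature. DICE differences the marginals directly, which makes the discrete loss invariant under adding functions of time. Our loss builds on DICE and keeps this invariance.

**Minimax theory.** Chen and Müller (2021) estimate the field in one dimension. The closest work to ours is by Yi, Balakrishnan, and Mena (2026). On the unit cube, they prove that (1) with $2$ in place of $4$ is the minimax rate, with a sharp additional logarithm for $d=2$. They assume a density bounded above and below, $\alpha\ge1$, $\beta\le\alpha$, and the Eulerian condition $\partial_t\rho\in C^\beta([0,1];\dot H^{-1})$. They use smoothness along trajectories for tracked particles, but for snapshots they use it only together with the Eulerian condition.

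We assume smoothness along trajectories and remove all four restrictions. The two temporal conditions differ, and we do not claim that our class contains their whole snapshot class.

**Optimal transport.** Transport maps with Lipschitz regularity are stable without density bounds (Gigli, 2011; Manole et al., 2024), and our constraint on the Hessian plays a similar role. Chewi et al. (2021) prove second-order interpolation of Gaussian marginals under a mean-square bound on the acceleration. The exponent $2+(d-2)/\alpha$ is familiar from the estimation of transport maps (Hütter and Rigollet, 2021; Divol et al., 2025). The exponent $4$ is analogous to the slow Wasserstein convergence of empirical measures with separated clusters (Fournier and Guillin, 2015).

**Defect correction.** Solving repeatedly for the error of a current approximation is the principle of defect correction (Stetter, 1978). Our polynomial update follows spectral deferred correction (Dutt et al., 2000). Warping data by the current estimate of the motion goes back at least to Lucas and Kanade (1981).

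### 1.3 Our approach: Co-moving DICE

**Differencing in a moving frame.** To learn the field at time $t$, we carry nearby snapshots to time $t$ along an approximate flow. We then apply a high-order difference formula to the remaining motion. The remaining displacements are small, so a first-order expansion of the potential suffices, whatever the order of the formula. The learned field gives a better flow, and the iteration contracts. No step solves a transport problem or differentiates through a flow.

**Controlling sampling errors without a density.** The quadratic term of the loss is centered at the current velocity estimate. Its fluctuations therefore shrink during the iteration, which removes the restriction $\beta\le\alpha$. We compare empirical and population norms through level sets, which works for every law.

### 1.4 Summary of contributions

- An error bound of optimal order from exact marginals, for arbitrary laws and grids. For Lipschitz fields its constant is independent of the dimension (Corollary 5).
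- The finite-sample rate (1), and the faster rate for densities bounded below (Theorem 6).
- A bound for the generated law that does not depend on an uncontrolled Hessian of the learned potential (Corollary 7).
- Matching lower bounds, and sharpness of the condition $\alpha\ge\beta/(\beta+1)$ (Theorem 8 and Proposition 9).

### 1.5 Outline

Section 2 states the assumptions, and Section 3 defines the method. Section 4 treats exact marginals and Section 5 treats samples. Section 6 gives lower bounds, and Section 7 concludes. The proofs are in Appendix A.

## 2 Describing the populations

Section 2.1 introduces the regularity assumptions and relates them to those of DICE. Section 2.2 describes the data.

### 2.1 Regularity along trajectories

We work on the time interval $[0,1]$ and the torus $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$, with uniform probability measure $\mathrm{vol}$. Functions on $\mathbb T^d$ are periodic functions on $\mathbb R^d$. The process $X(t)$ takes values in $\mathbb R^d$, and $\rho(t)$ is its law modulo $2\pi$. For a random vector $Y$ on the probability space $\Omega$ of $X$, we write $\|Y\|=(\mathbb E|Y|^2)^{1/2}$.

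For $\sigma>0$, the $C^\sigma$ norm is the sum of the suprema of the derivatives of order less than $\sigma$ and the Hölder seminorms, of exponent $\sigma+1-\lceil\sigma\rceil$, of the derivatives of order $\lceil\sigma\rceil-1$. Fix $\alpha,\beta,B>0$ and put $k=\lceil\beta\rceil$.

**Assumption 1 (Smooth gradient dynamics).** The map $X:[0,1]\to L^2(\Omega;\mathbb R^d)$ is continuously differentiable. For a Borel function $s^*$ and every $t$, it satisfies $\dot X(t)=\nabla s^*(t,X(t))$. Moreover,

$$
\sup_t\|s^*(t,\cdot)\|_{C^{\alpha+1}(\mathbb T^d)}\le B,\qquad \|\dot X\|_{C^\beta([0,1];L^2(\Omega))}\le B. \tag{2}
$$

As a gradient, $\nabla s^*$ is the field of least kinetic energy compatible with $\rho$ (Ambrosio et al., 2008, Section 8.4). It is therefore the target of DICE. If $s^*$ is smooth in time and space, Assumption 1 holds for all $\alpha,\beta$, with a constant $B$ that does not depend on $\rho(0)$.

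The next assumption is optional and is used only where stated.

**Assumption 2 (Lower bound on the law).** For some $\underline\rho\in(0,1)$ and all $t$, we have $\rho(t)\ge\underline\rho\,\mathrm{vol}$.

**Remark 1.** Suppose the hypotheses of Blickhan et al. (2025, Proposition 9) hold on the torus, with $\nabla s^*$ uniformly Lipschitz in space. Normalize $s^*$ to have spatial mean zero. Then both assumptions hold with $\alpha=\beta=1$. Indeed, for $g=s^*(t)-s^*(t')$, the continuity equation gives

$$
\int\rho(t)|\nabla g|^2=\int(\partial_t\rho(t)-\partial_t\rho(t'))\,g-\int(\rho(t)-\rho(t'))\nabla s^*(t')\cdot\nabla g .
$$

The density bounds and the Poincaré inequality yield $\|\nabla g\|_{L^2(\rho(t))}\le C|t-t'|$. Hence $\|\dot X(t)-\dot X(t')\|\le C|t-t'|$.

Assumption 1 also covers bounded domains when the potential extends to $\mathbb R^d$ with bounded $C^{\alpha+1}$ norm. It suffices to cut off the extension and rescale it into the torus.

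### 2.2 Data and error

The observation times $0=t_0<\dots<t_K=1$ are arbitrary, and $h=\max_j(t_j-t_{j-1})$. In the infinite data limit we can integrate against each $\rho(t_j)$. Otherwise we have $N\ge1$ samples from each $\rho(t_j)$, all independent of each other and of $X$, and we set $n=N/h$. The error of a learned potential $\hat s$ is

$$
e(t)=\|\nabla\hat s(t,\cdot)-\nabla s^*(t,\cdot)\|_{L^2(\rho(t))}.
$$

## 3 Co-moving DICE

We define the moving frames in Section 3.1, the loss and the iteration in Section 3.2, and a model class in Section 3.3.

### 3.1 Windows, stencils, and frames

Choose $\tau$ with $(2k+1)h\le\tau\le1$. Cover $[0,1]$ by finitely many windows $I=[a,a+\tau]\subset[0,1]$, and assign each time to the first window containing it. The windows are treated separately, so we fix one.

**Stencils.** The window contains the blocks

$$
I_j=a+\frac{\tau}{2k+1}[2j,2j+1],\qquad j=0,\dots,k.
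$$

Each block contains at least $J=\lfloor\tau/((2k+1)h)\rfloor\ge1$ observation times. A *stencil* is a choice of observation times $\theta_j\in I_j$. Let $w_0,\dots,w_k$ be the derivatives of its Lagrange basis polynomials. Then

$$
\sum_jw_j(t)f(\theta_j)=f'(t)\quad\text{for all polynomials $f$ of degree at most $k$.} \tag{3}
$$

Let $q_1,\dots,q_k$ be the Lagrange basis of degree $k-1$ at the points $c_i=a+i\tau/k$. Both sets of nodes are separated by at least $\tau/(2k+1)$. So there is $\Lambda=\Lambda(k)\ge1$ with

$$
\sum_j|w_j(t)|\le\Lambda/\tau,\qquad \sum_i|q_i(t)|\le\Lambda,\qquad t\in I. \tag{4}
$$

**Frames.** Let $L>0$ satisfy $\kappa:=L\tau\le1/(4\Lambda)$. A *frame* is a family of maps

$$
P_t(x)=x+\sum_{i=1}^k\Big(\int_a^tq_i\Big)V_i(x),\qquad t\in I,
$$

where the vector fields $V_i$ are periodic and $2L$-Lipschitz.

By (4), $P_t-P_{t'}$ has Lipschitz constant at most $2\Lambda\kappa\le1/2$. Since $P_a=\mathrm{id}$, each $P_t$ is a bijection, and $P_t$ and $P_t^{-1}$ are $2$-Lipschitz. These maps commute with lattice translations, so they act on the torus. The velocity of the frame is $v_t=(\partial_tP_t)\circ P_t^{-1}$. Using $P_tP_{t'}^{-1}-\mathrm{id}=(P_t-P_{t'})\circ P_{t'}^{-1}$, we get

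$$
\operatorname{Lip}(P_tP_{t'}^{-1}-\mathrm{id})\le4\Lambda\kappa\le1,\qquad \operatorname{Lip}(v_t)\le4\Lambda L. \tag{5}
$$

### 3.2 The co-moving DICE loss

Fix a frame, a stencil, and $t\in I$. For points $x_j\sim\rho(\theta_j)$, set $z_j=P_tP_{\theta_j}^{-1}(x_j)$ and

$$
\ell_t^P(s)=\frac12\big|\nabla s(z_0)-v_t(z_0)\big|^2-\sum_{j=0}^kw_j(t)\,s(z_j). \tag{6}
$$

This loss is convex and quadratic in $s$. Each term involves one snapshot, so its mean does not depend on how the $x_j$ are coupled. Since $\sum_jw_j=0$, adding a function of time to the potential leaves the loss unchanged. For $P=\mathrm{id}$, $k=1$, and $t=\theta_0$, its mean is proportional to the one-sided term that DICE uses at the initial time.

Let $\mathcal F$ be a class of potentials with $L$-Lipschitz gradients. A *sweep* from the frame $P$ has two steps.

1. For $t\in I$, let $\hat s(t,\cdot)$ minimize the mean of (6) over $\mathcal F$.
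2. Form the next frame $P^+$ from $V_i^+=\nabla\hat s(c_i,\cdot)\circ P_{c_i}$. These fields are again periodic and $2L$-Lipschitz.

Co-moving DICE starts from $P=\mathrm{id}$ and returns the potential of sweep $m$. Earlier sweeps require only the $k$ minimizations at $c_1,\dots,c_k$.

### 3.3 A band-limited model class

Let $\chi$ be smooth and even, equal to $1$ for $|\xi|\le1/2$ and to $0$ for $|\xi|\ge1$. For $R\ge1$, let $\Pi_R$ be the Fourier multiplier $\chi(\xi/R)$, and set

$$
\mathcal F_R=\{\Pi_Rf:\|f\|_{C^{\alpha+1}}\le B\}.
$$

This set is convex, compact, and finite-dimensional. The operator $\Pi_R$ is convolution at scale $1/R$ with a Schwartz kernel of integral one and vanishing higher moments. Taylor's formula therefore gives the standard bounds

$$
\|\nabla f-\nabla\Pi_Rf\|_\infty\le C_0R^{-\alpha},\quad \|\Pi_Rf\|_{C^{\alpha+1}}\le C_0,\quad \operatorname{Lip}(\nabla\Pi_Rf)\le C_0R^{(1-\alpha)_+} \tag{7}
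$$

for $\|f\|_{C^{\alpha+1}}\le B$, with $C_0=C_0(d,\alpha,B)\ge1$.

Given a target accuracy $\varepsilon\le1/2$ and a small constant $\kappa$, we use

$$
\mathcal F=\mathcal F_R,\qquad R=\varepsilon^{-1/\alpha},\qquad L=C_0\varepsilon^{-1/\beta},\qquad \tau=\kappa/L. \tag{8}
$$

The condition $\alpha\ge\beta/(\beta+1)$ is equivalent to $R^{(1-\alpha)_+}\le\varepsilon^{-1/\beta}$. It ensures that the potentials in $\mathcal F_R$ have $L$-Lipschitz gradients.

## 4 Co-moving DICE in the infinite data limit

Section 4.1 analyzes one sweep, and Section 4.2 iterates the result. The two lemmas and Proposition 4 use neither periodicity nor the first bound in (2), so they also hold on $\mathbb R^d$. Their constants depend only on $\beta$.

### 4.1 Error of one sweep

We measure the error of a frame by

$$
\mathcal E(P)=\sup_{t\in I}\|\dot X(t)-(\partial_tP_t)(X(a))\|.
$$

In particular, $\mathcal E(\mathrm{id})\le B$. For two potentials $s,s^\circ$, put $g=s-s^\circ$ and $u^\circ=\nabla s^\circ-v_t$. Then

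$$
\ell_t^P(s)-\ell_t^P(s^\circ)=\frac12|\nabla g(z_0)|^2+\nabla g(z_0)\cdot u^\circ(z_0)-\sum_jw_j(t)g(z_j). \tag{9}
$$

When $\nabla s^\circ$ is close to the true field, the last two terms nearly cancel in the mean.

**Lemma 2 (Consistency of the loss).** Let Assumption 1 hold. Let $s,s^\circ$ have $L$-Lipschitz gradients, with $\|\nabla s^\circ-\nabla s^*(t,\cdot)\|_{L^2(\rho(t))}\le\eta$. Set

$$
G=\|\nabla g\|_{L^2(\rho(t))},\qquad \Delta^2=\eta^2+B^2\tau^{2\beta}+\kappa\,\mathcal E(P)^2.
$$

Then, for every stencil:

1. $G^2\le2\,\mathbb E|\nabla g(z_0)|^2+72\Delta^2$;
2. $\mathbb E|u^\circ(z_0)|^2\le C(\mathcal E(P)+\eta)^2$;
3. $\big|\mathbb E\big[\nabla g(z_0)\cdot u^\circ(z_0)-\sum_jw_j(t)g(z_j)\big]\big|\le C(G\Delta+\Delta^2)$.

**Lemma 3 (Error of the next frame).** Under Assumption 1, a sweep with errors $e(c_i)$ produces a frame with

$$
\mathcal E(P^+)\le\Lambda\max_ie(c_i)+\Lambda\kappa\,\mathcal E(P)+(1+\Lambda)B\tau^\beta .
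$$

### 4.2 Error at all times

In this subsection we use one stencil per window and the exact mean of (6). The class $\mathcal F$ need not be convex. For example, it may consist of neural networks with a bounded Hessian.

**Proposition 4 (Error for a general model class).** There is $C_1=C_1(\beta)\ge2\Lambda$ with the following property. Let Assumption 1 hold and let $\kappa\le1/(2C_1)$. Suppose that for each $t$, some potential in $\mathcal F$ has its gradient within $\eta$ of $\nabla s^*(t,\cdot)$ in $L^2(\rho(t))$. Suppose also that every loss is minimized to within $\eta^2$. After $m\ge1$ sweeps,

$$
\sup_te(t)^2\le2C_1(\eta^2+B^2\tau^{2\beta})+(C_1\kappa)^mB^2 .
$$

**Corollary 5 (Order in the time step).** Let Assumption 1 hold.

1. Suppose $\nabla s^*(t,\cdot)$ is $L$-Lipschitz for all $t$. Let $\mathcal F$ consist of all potentials with $L$-Lipschitz gradient, and let $\tau=(2k+1)h\le\min\{1,1/(2C_1L)\}$. After $m\ge2\beta$ sweeps,
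$$
\sup_te(t)\le C(\beta)\,B\,(1+L^\beta)\,h^\beta .
$$
2. For arbitrary $\alpha,\beta>0$, let $\beta'=\beta$ if $\alpha\ge1$ and $\beta'=\min\{\beta,\alpha/(1-\alpha)\}$ otherwise. With suitable parameters, co-moving DICE satisfies $\sup_te(t)\le C(d,\alpha,\beta,B)\,h^{\beta'}$.

For $\beta=1$, the first-order rate of DICE thus holds for every initial law and for fields that are only $1/2$-Hölder in space. For smooth fields, every order is attainable.

## 5 Training on samples

Section 5.1 defines the empirical loss. Section 5.2 states the main result, and Section 5.3 applies it to the generated law.

### 5.1 The empirical loss

Each block contains at least $\nu=JN$ samples. By a rule fixed in advance, form $\nu$ disjoint tuples $(x_0,\dots,x_k)$ with one sample from each block. Each tuple has its own stencil, given by the times of its samples.

Run $m=\lfloor\log_2(\nu+1)\rfloor$ sweeps with the parameters (8). In sweep $i$, average (6) over $2^{i-1}$ tuples that were not used in earlier sweeps. The loss is measurable in time and data and continuous on the compact set $\mathcal F_R$. So the minimizers can be chosen jointly measurable in time and data (Aliprantis and Border, 2006, Theorem 18.19).

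### 5.2 Error of the learned field

We consider two cases.

| Case | Hypotheses | $\gamma$ | $p$ |
|---|---|---|---|
| (a) | Assumption 1 | $\max\{4,\,2+(d-2)/\alpha\}$ | $2$ if $d=2\alpha+2$, otherwise $0$ |
| (b) | Assumptions 1 and 2 | $\max\{2,\,2+(d-2)/\alpha\}$ | $1$ if $d=2$, otherwise $0$ |

In both cases, let

$$
r_n=\Big(\frac{(1+\log n)^p}{n}\Big)^{1/(\gamma+3/\beta)}.
$$

**Theorem 6 (Error of co-moving DICE at all times).** Let $d\ge1$, $\beta>0$, and $\alpha\ge\beta/(\beta+1)$. In each case there are constants $\kappa,C_*,C$, depending only on $d,\alpha,\beta,B$ and in case (b) on $\underline\rho$, such that the following holds.

Run co-moving DICE with $\varepsilon=\max\{C_*h^\beta,r_n\}$, and set $\hat s=0$ if $\varepsilon>1/2$. Then, for every time grid and every $N\ge1$,

$$
\sup_{t\in[0,1]}\mathbb E\,\|\nabla\hat s(t,\cdot)-\nabla s^*(t,\cdot)\|_{L^2(\rho(t))}^2\le C\big(h^{2\beta}+r_n^2\big).
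$$

Case (a) requires no density and no Poincaré inequality. Case (b) reaches the exponent of Yi et al. (2026) also when $\beta>\alpha$ or $\alpha<1$, and without their Eulerian condition.

That condition can be restrictive even for positive densities. In one dimension, a jump of the density carried at nonzero speed makes $\partial_t\rho$ only $1/2$-Hölder in time with values in $\dot H^{-1}$. If the field is smooth, Theorem 6 applies to this example with every $\beta$.

### 5.3 Error of the generated law

**Corollary 7 (Inference error).** In Theorem 6, let $\alpha\ge1$. Given the data, let $\hat\rho(t)$ be the law of the solution of $\frac{d}{dt}\widehat X=\nabla\hat s(t,\widehat X)$ with $\widehat X(0)\sim\rho(0)$. Then

$$
\mathbb E\sup_{t\in[0,1]}W_2(\hat\rho(t),\rho(t))^2\le C\big(h^{2\beta}+r_n^2\big),
$$

where $C$ depends on the same parameters as in Theorem 6.

The corresponding bound of Blickhan et al. (2025, Proposition 11) involves the Hessian of the learned potential and the Lipschitz constant of its gradient in time. Here the model class controls the first, and the second is not needed.

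## 6 Comparing co-moving DICE to arbitrary methods

Section 6.1 shows that the exponents in Theorem 6 are optimal, and Section 6.2 shows that the condition on $\alpha$ is needed. We take $t_j=j/K$, so that $h=1/K$ and $n=KN$. The minimax risk is

$$
\mathcal R=\inf_{\hat u}\ \sup_{(X,s^*)}\ \mathbb E\int_0^1\|\hat u(t,\cdot)-\nabla s^*(t,\cdot)\|^2_{L^2(\rho(t))}\,dt .
$$

The infimum is over all measurable estimators, whether or not they are gradients. The supremum is over the pairs allowed in case (a) or in case (b).

### 6.1 Lower bounds

**Theorem 8 (Minimax lower bound).** Let $\alpha\ge\beta/(\beta+1)$. In each case there is $c>0$, independent of $K$ and $N$, such that

$$
\mathcal R\ge c\big(h^{2\beta}+n^{-2/(\gamma+3/\beta)}\big).
$$

The bound $\mathcal R\ge ch^{2\beta}$ holds even with exact marginals.

The exponent $4$ comes from a thin, fast stream between two large clusters. A stream of mass $\varepsilon^2$ and unit speed has $L^2$ velocity of order $\varepsilon$. In our construction it looks almost stationary, and over a time $\tau$ it changes the masses of the clusters by only about $\varepsilon^2\tau$.

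### 6.2 Aliasing for rough fields

**Proposition 9 (Sharpness of the threshold).** Let $\alpha<\beta/(\beta+1)$. Under Assumption 1, even with exact marginals, $\mathcal R\ge c\,h^{2\alpha/(1-\alpha)}$, where $c=c(d,\alpha,B)>0$.

In this range $\alpha/(1-\alpha)<\beta$, so no method has order $\beta$. Together with Theorem 8, this shows that the order in Corollary 5(2) is optimal for all $\alpha,\beta>0$.

## 7 Conclusions

Applying the DICE loss in a moving frame gives the optimal order in the time step and the optimal exponent in the sample size for arbitrary initial laws. A lower bound on the density improves the sampling exponent exactly when $d<2\alpha+2$.

Some questions remain. Our bounds differ by a logarithmic factor when $d=2\alpha+2$ in case (a) and when $d=2$ in case (b). The tuning uses the parameters of the class. We do not claim that Corollary 7 is optimal, and we have not tested the method numerically.

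## Appendix A. Proofs

### A.1 One sweep

Write $\mathcal E=\mathcal E(P)$, $Y(t)=P_t(X(a))$, and $D=X-Y$. The path $Y$ is a polynomial of degree at most $k$, and $\dot Y(t)=v_t(Y(t))$. Since $D(a)=0$,

$$
\|\dot D(t)\|\le\mathcal E,\qquad\|D(t)\|\le\tau\mathcal E,\qquad t\in I. \tag{10}
$$

**Proof of Lemma 2.** Every term involves a single $x_j$, so we may compute with the coupling $x_j=X(\theta_j)$. The map $P_tP_{\theta_j}^{-1}$ sends $Y(\theta_j)$ to $Y(t)$. By (5),

$$
z_j=Y(t)+D(\theta_j)+\Gamma_j,\qquad|\Gamma_j|\le4\Lambda\kappa|D(\theta_j)|\le|D(\theta_j)|. \tag{11}
$$

Thus $\|z_j-Y(t)\|\le2\tau\mathcal E$ and $\|z_j-X(t)\|\le3\tau\mathcal E$. Since $\nabla g$ is $2L$-Lipschitz and $\kappa\le1$,

$$
\|\nabla g(z_0)-\nabla g(X(t))\|\le6\kappa\mathcal E\le6\Delta. \tag{12}
$$

This proves statement 1.

Next, write

$$
u^\circ(z_0)-\dot D(t)=[\nabla s^\circ(z_0)-\nabla s^\circ(X(t))]+[\nabla s^\circ(X(t))-\dot X(t)]+[v_t(Y(t))-v_t(z_0)].
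$$

The three brackets have norms at most $3\kappa\mathcal E$, $\eta$, and $8\Lambda\kappa\mathcal E$. With (10), this proves statement 2. With (12), it also gives

$$
\big|\mathbb E[\nabla g(z_0)\cdot u^\circ(z_0)]-\mathbb E[\nabla g(X(t))\cdot\dot D(t)]\big|\le C\kappa\mathcal E(\mathcal E+\eta)+G(\eta+11\Lambda\kappa\mathcal E). \tag{13}
$$

For the difference term, expand $g$ about $X(t)$ and use (11):

$$
\big|g(z_j)-g(X(t))-\nabla g(X(t))\cdot(D(\theta_j)-D(t)+\Gamma_j)\big|\le L|z_j-X(t)|^2 .
$$

Multiply the expansion by $w_j(t)$, sum over $j$, and take expectations. The terms that do not depend on $j$ vanish because $\sum_jw_j=0$. By (4), the Taylor remainders contribute at most $9\Lambda\kappa\mathcal E^2$, and the terms with $\Gamma_j$ contribute at most $4\Lambda^2\kappa\mathcal EG$.

On $I$, the path $X$ is within $B\tau^{\beta+1}$ in $L^2$ of its Taylor polynomial of degree $k$ at $t$. Formula (3) is exact for this polynomial and for $Y$. Hence

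$$
\Big\|\sum_jw_j(t)D(\theta_j)-\dot D(t)\Big\|\le\Lambda B\tau^\beta .
$$

It follows that

$$
\Big|\mathbb E\sum_jw_j(t)g(z_j)-\mathbb E[\nabla g(X(t))\cdot\dot D(t)]\Big|\le G(\Lambda B\tau^\beta+4\Lambda^2\kappa\mathcal E)+9\Lambda\kappa\mathcal E^2. \tag{14}
$$

The right-hand sides of (13) and (14) are at most $C(G\Delta+\Delta^2)$. This proves statement 3. ∎

**Proof of Lemma 3.** We have

$$
(\partial_tP_t^+)(X(a))=\sum_iq_i(t)\nabla\hat s(c_i,Y(c_i)).
$$

By (10), $\|\nabla\hat s(c_i,Y(c_i))-\dot X(c_i)\|\le e(c_i)+\kappa\mathcal E$. On $I$, the path $\dot X$ is within $B\tau^\beta$ of a polynomial of degree at most $k-1$. Therefore

$$
\Big\|\dot X(t)-\sum_iq_i(t)\dot X(c_i)\Big\|\le(1+\Lambda)B\tau^\beta.
$$

The triangle inequality and (4) finish the proof. ∎

### A.2 Infinite data limit

**Proof of Proposition 4.** Fix a sweep and a time $t$. Take $s=\hat s(t,\cdot)$, and let $s^\circ\in\mathcal F$ be the assumed approximation. By (9) and Lemma 2(3),

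$$
\tfrac12\mathbb E|\nabla g(z_0)|^2\le\eta^2+C(G\Delta+\Delta^2).
$$

Lemma 2(1) then gives $G^2\le C(G\Delta+\Delta^2)$, so $G\le C\Delta$. Hence $e(t)\le G+\eta\le C\Delta$. By Lemma 3, for some $C_1\ge2\Lambda$ depending only on $\beta$,

$$
\max\Big\{\sup_{t\in I}e(t)^2,\ \mathcal E(P^+)^2\Big\}\le C_1(\eta^2+B^2\tau^{2\beta})+C_1\kappa\,\mathcal E(P)^2 .
$$

Iterate this bound from $\mathcal E(\mathrm{id})\le B$, using $C_1\kappa\le1/2$. ∎

**Proof of Corollary 5.** In part 1, the class $\mathcal F$ is compact in $C^1$ modulo constants, so minimizers exist. Apply Proposition 4 with $\eta=0$, and use $(C_1\kappa)^m\le(C_1L\tau)^{2\beta}$.

In part 2, Assumption 1 also holds with $\beta'$ in place of $\beta$, after multiplying $B$ by a constant. Moreover, $\alpha\ge\beta'/(\beta'+1)$. So we may assume $\beta=\beta'$. Use (8) with

$$
\kappa=\frac1{2C_1},\qquad\varepsilon=\Big(\frac{(2k+1)C_0h}{\kappa}\Big)^\beta,
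$$

which gives $\tau=(2k+1)h$. If $\varepsilon>1/2$, the potential $\hat s=0$ has error at most $B\le2B\varepsilon$. Otherwise, (7) allows $\eta=C_0\varepsilon$ in Proposition 4, and $m\ge2\log_2(1/\varepsilon)$ sweeps give error at most $C\varepsilon$. ∎

### A.3 Comparing empirical and population norms

The next lemma bounds an empirical norm from below through level sets, as in the small-ball method of Mendelson (2015). We use the Kolmogorov–Tikhomirov bound: a ball of $C^\alpha(\mathbb T^d)$ has, for each $\lambda>0$, a $\lambda$-net in the supremum norm of log-cardinality at most $C\lambda^{-d/\alpha}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

For $\varepsilon\le1/2$ and $R=\varepsilon^{-1/\alpha}$, define

$$
S_\sigma=\sum_{l\ge0:\,2^l\le R}2^{l(d/2-\sigma)},\qquad \Sigma=\sum_{\xi\in\mathbb Z^d:\,0<|\xi|\le R}|\xi|^{-2}.
$$

The sum $S_\sigma$ has order $1$, $1+\log R$, or $R^{d/2-\sigma}$ when $d<2\sigma$, $d=2\sigma$, or $d>2\sigma$, respectively. The sum $\Sigma$ has order $1$, $1+\log R$, or $R^{d-2}$ when $d=1$, $d=2$, or $d\ge3$.

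**Lemma 10.** Let $y_1,\dots,y_b$ be independent points of $\mathbb T^d$ with arbitrary laws. Let $\hat\mu$ be their empirical measure and $\mu=\mathbb E\hat\mu$. There is a random variable $H\ge0$ with $\mathbb EH\le C(d,\alpha,B)S_\alpha^2/b$ such that

$$
\int|\nabla g|^2d\mu\le43\int|\nabla g|^2d\hat\mu+\varepsilon^2+H
$$

for all $g$ with $\|g\|_{C^{\alpha+1}}\le2C_0$.

**Proof.** Consider the levels $\lambda=2^l\varepsilon$, $l\ge0$, with $\lambda\le2C_0$. For each level, choose a $\lambda/4$-net $\mathcal N_\lambda$ of the gradients in the supremum norm, with $\log(1+|\mathcal N_\lambda|)\le C\lambda^{-d/\alpha}$. For $f\in\mathcal N_\lambda$, let $A_f=\{|f|>3\lambda/4\}$, and set

$$
H_\lambda=\max_{f\in\mathcal N_\lambda}\big(\mu(A_f)-2\hat\mu(A_f)\big)_+ .
$$

For any Borel set $A$, independence gives

$$
\mathbb E\exp(-b\hat\mu(A))\le\exp\big(-(1-\mathrm e^{-1})b\mu(A)\big)\le\exp(-b\mu(A)/2).
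$$

Thus $\mathbb E\exp(bH_\lambda/2)\le1+|\mathcal N_\lambda|$. Jensen's inequality yields $\mathbb EH_\lambda\le C\lambda^{-d/\alpha}/b$.

If $f$ is within $\lambda/4$ of $\nabla g$, then $\{|\nabla g|>\lambda\}\subset A_f\subset\{|\nabla g|>\lambda/2\}$. Hence

$$
\mu(|\nabla g|>\lambda)\le2\hat\mu(|\nabla g|>\lambda/2)+H_\lambda .
$$

For $0\le y\le2C_0$, summing over the levels gives

$$
y^2\le\varepsilon^2+4\sum_\lambda\lambda^2\mathbf 1_{y>\lambda},\qquad\sum_\lambda\lambda^2\mathbf 1_{y>\lambda/2}\le\tfrac{16}3y^2 .
$$

The claimed inequality follows with $H=4\sum_\lambda\lambda^2H_\lambda$. Finally, $\sum_\lambda\lambda^{2-d/\alpha}$ is at most a constant times $1$, $1+\log R$, or $R^{d-2\alpha}$ when $d<2\alpha$, $d=2\alpha$, or $d>2\alpha$. In each case it is at most $CS_\alpha^2$. ∎

### A.4 Training on samples

**Proof of Theorem 6.** If $\varepsilon>1/2$, then $e(t)\le B\le2B\varepsilon$. So assume $\varepsilon\le1/2$. We take $C_*=((2k+1)C_0/\kappa)^\beta$, which ensures $\tau\ge(2k+1)h$. The constant $\kappa\le1/(4\Lambda)$ is fixed in Step 3. The constants in Steps 1 and 2 do not depend on it.

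*Step 1: The basic inequality.* Consider a sweep that uses $b$ tuples, and condition on the earlier sweeps. The frame $P$ is then fixed, and the $b$ tuples are independent. Write $\mathcal E=\mathcal E(P)$.

Fix $t\in I$ and take $s^\circ=\Pi_Rs^*(t,\cdot)$. By (7), Lemma 2 applies with $\eta=C_0\varepsilon$ to every $g\in\mathcal G:=\mathcal F_R-s^\circ$. Since $\tau^\beta\le\varepsilon$, we have $\Delta^2\le C\varepsilon^2+\kappa\mathcal E^2$.

Define two random linear functionals:

- $U_1(g)$ is the average over the tuples of $\sum_jw_j(t)g(z_j)$, minus its mean.
- $U_2(g)$ is the average over the tuples of $\nabla g(z_0)\cdot u^\circ(z_0)$, minus its mean.

Let $\hat\mu$ be the empirical measure of the $b$ points $z_0$, and let $\mu$ be its mean.

Now take $g=\hat s(t,\cdot)-s^\circ$. Minimality, (9), and Lemma 2(3) give

$$
\tfrac12\int|\nabla g|^2d\hat\mu\le C(G\Delta+\Delta^2)+|U_1(g)|+|U_2(g)|.
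$$

Averaging Lemma 2(1) over the tuples gives $G^2\le2\int|\nabla g|^2d\mu+72\Delta^2$. We apply Lemma 10 and absorb the term $G\Delta$ to obtain

$$
G^2\le C\big(\varepsilon^2+\kappa\mathcal E^2+H+|U_1(g)|+|U_2(g)|\big). \tag{15}
$$

*Step 2: The fluctuations.* Write $g=\sum_{|\xi|\le R}g_\xi\mathrm e^{\mathrm i\xi\cdot x}$. Both functionals vanish on constants, so

$$
U_1(g)=\sum_{\xi\ne0}g_\xi U_{1,\xi},\qquad U_2(g)=\sum_{\xi\ne0}\mathrm i\,g_\xi\,\xi\cdot U_{2,\xi}.
$$

Here $U_{1,\xi}$ and $U_{2,\xi}$ are the centered averages of $\sum_jw_j(t)\mathrm e^{\mathrm i\xi\cdot z_j}$ and $\mathrm e^{\mathrm i\xi\cdot z_0}u^\circ(z_0)$. By independence, (4), and Lemma 2(2),

$$
\mathbb E|U_{1,\xi}|^2\le\frac{\Lambda^2}{\tau^2b},\qquad\mathbb E|U_{2,\xi}|^2\le\frac{C(\mathcal E+\varepsilon)^2}{b}.
$$

Every $g\in\mathcal G$ has $C^{\alpha+1}$ norm at most $2C_0$. Apply the first bound of (7), after rescaling, to $g$ with cutoff $2^l$. Parseval's identity then gives

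$$
\sum_{|\xi|\ge2^l}|\xi|^2|g_\xi|^2\le C2^{-2l\alpha}.
$$

The shell $2^l\le|\xi|<2^{l+1}$ contains at most $C2^{ld}$ frequencies. The Cauchy–Schwarz inequality on each shell yields

$$
\mathbb E\sup_{\mathcal G}|U_1|\le\frac{CS_{\alpha+1}}{\tau\sqrt b}, \tag{16}
$$

$$
\mathbb E\sup_{\mathcal G}|U_2|\le\frac{C(\mathcal E+\varepsilon)S_\alpha}{\sqrt b}\le C\kappa(\mathcal E+\varepsilon)^2+\frac{CS_\alpha^2}{\kappa b}. \tag{17}
$$

In case (b) we replace (16) by a different bound. Assumption 2 gives $\sum_\xi|\xi|^2|g_\xi|^2\le G^2/\underline\rho$, so

$$
|U_1(g)|\le\underline\rho^{-1/2}\,G\,\Big(\sum_{0<|\xi|\le R}|\xi|^{-2}|U_{1,\xi}|^2\Big)^{1/2}.
$$

After absorbing $G$ into the left-hand side of (15), this term contributes at most $C\Sigma/(\tau^2b)$ in expectation.

*Step 3: Contraction.* Set

$$
\Theta(b)=\frac{S_{\alpha+1}}{\tau\sqrt b}\ \text{ in case (a)},\qquad\Theta(b)=\frac{\Sigma}{\tau^2b}\ \text{ in case (b)}.
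$$

Combine Steps 1 and 2 with $e(t)\le G+C_0\varepsilon$. Then apply Lemma 3, using $\max_ie(c_i)^2\le\sum_ie(c_i)^2$. Conditionally on the earlier sweeps,

$$
\max\Big\{\sup_{t\in I}\mathbb Ee(t)^2,\ \mathbb E\,\mathcal E(P^+)^2\Big\}\le C_2\Big(\kappa\mathcal E^2+\varepsilon^2+\frac{S_\alpha^2}{\kappa b}+\Theta(b)\Big), \tag{18}
$$

where $C_2$ does not depend on $\kappa$. Fix $\kappa=\min\{1/(4\Lambda),1/(4C_2)\}$. From now on, constants may depend on this choice.

*Step 4: The sample size.* We claim that

$$
\Theta(\nu)+S_\alpha^2/\nu\le C\varepsilon^2. \tag{19}
$$

Since $\nu=JN\ge n\tau/(4k+2)$ and $\varepsilon\ge r_n$,

$$
\nu\tau^2\ge c\,n\,\varepsilon^{3/\beta}\ge c\,\varepsilon^{-\gamma}(1+\log n)^p. \tag{20}
$$

Also $\varepsilon\ge n^{-1/2}$, so $\log R\le C\log n$. The orders listed in Section A.3 give

$$
S_{\alpha+1}^2\le C\varepsilon^{4-\gamma}(1+\log n)^p\ \text{ in case (a)},\qquad\Sigma\le C\varepsilon^{2-\gamma}(1+\log n)^p\ \text{ in case (b)}.
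$$

With (20), these imply $\Theta(\nu)\le C\varepsilon^2$.

In both cases $\gamma\ge2+(d-2)_+/\alpha$, so (20) also gives

$$
\varepsilon^2\nu\ge c\,\tau^{-2}\max\{1,R^{d-2}\}.
$$

If $d\le2\alpha$, then $S_\alpha\le C(1+\log R)\le C/\tau$. If $d>2\alpha$, then $S_\alpha^2\le CR^{d-2}R^{2(1-\alpha)}\le CR^{d-2}\tau^{-2}$, because $R^{1-\alpha}\le\varepsilon^{-1/\beta}\le1/\tau$. This proves (19).

*Step 5: Iteration.* For $b\le\nu$ we have $\Theta(b)\le\Theta(\nu)\,\nu/b$. Sweep $i$ has $b=2^{i-1}$, and $\nu<2^{m+1}$, so $\nu/b\le2^{m-i+2}$.

Let $M_i$ be the left-hand side of (18) for sweep $i$, with unconditional expectations, and let $M_0=B^2$. By (18) and (19),

$$
M_i\le\tfrac14M_{i-1}+C\,2^{m-i}\varepsilon^2 .
$$

Therefore

$$
M_m\le4^{-m}B^2+C\varepsilon^2\sum_{i=1}^m2^{-(m-i)}.
$$

Since $S_\alpha\ge1$, (19) gives $4^{-m}\le2/\nu\le C\varepsilon^2$. Thus $M_m\le C\varepsilon^2$ on every window, which proves the theorem. ∎

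**Proof of Corollary 7.** For $\alpha\ge1$, the field $\nabla\hat s$ is bounded and measurable, and by (7) it is $C_0$-Lipschitz in space. Its flow is therefore well defined. Condition on the data and take $\widehat X(0)=X(0)$. Then

$$
\|\widehat X(t)-X(t)\|\le\int_0^t\big(C_0\|\widehat X(t')-X(t')\|+e(t')\big)\,dt' .
$$

Grönwall's inequality gives $\sup_tW_2(\hat\rho(t),\rho(t))^2\le\exp(2C_0)\int_0^1e(t)^2dt$. Take expectations and apply Theorem 6. ∎

### A.5 Lower bounds

We use Assouad's argument (see Tsybakov, 2009, Chapter 2) in the following form.

**Lemma 11.** Consider admissible models indexed by $\omega\in\{0,1\}^{\mathcal Q}$, with $\mathcal Q$ finite. Suppose that:

- their fields are $\sum_Q\omega_Qu_Q$, where the $u_Q$ vanish outside disjoint sets $Q\subset[0,1]\times\mathbb T^d$;
- all their marginals dominate a fixed measure $\underline\mu$;
- changing one coordinate of $\omega$ gives data laws with Kullback–Leibler divergence at most $1/2$.

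Then $\mathcal R\ge\frac18\sum_Q\iint|u_Q|^2\,d\underline\mu\,dt$.

**Proof.** Bound the loss below by the sum over $Q$ of its integral over $Q$ against $d\underline\mu\,dt$. By Pinsker's inequality, two models that differ only at $Q$ have data laws at total variation distance at most $1/2$. Since $|\hat u|^2+|\hat u-u_Q|^2\ge|u_Q|^2/2$, their expected losses on $Q$ sum to at least $\frac14\iint|u_Q|^2\,d\underline\mu\,dt$. Average over $\omega$ and sum over $Q$. ∎

We also use an elementary scaling bound. Suppose $0<\lambda\le1$ and the derivatives of a function of each order $l\le\lceil\sigma\rceil$ are bounded by $CA\lambda^{-l}$. Then its $C^\sigma$ norm is at most $C'A\lambda^{-\sigma}$. This follows by treating increments smaller and larger than $\lambda$ separately, and it also holds for functions with values in $L^2$.

**Proof of Theorem 8.** Fix nonzero functions $\phi\in C_c^\infty((0,1))$ and $\psi\in C_c^\infty((0,2\pi)^d)$, with $|\phi|\le1$. Below, $c_0\in(0,1]$ is a sufficiently small constant, independent of $K$ and $N$.

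*Step 1: Perturbations of the uniform law.* This is a hypercube of localized perturbations, a type of construction also used by Yi et al. (2026). Let $1/\tau$ and $1/\delta$ be positive integers. Divide $[0,1]\times\mathbb T^d$ into cells $Q=(i,\mathbf j)$ of duration $\tau$ and side $2\pi\delta$. For an amplitude $A>0$, set

$$
s_Q(t,x)=A\delta\,\phi'(t/\tau-i)\,\psi(x/\delta-2\pi\mathbf j),\qquad s^\omega=\sum_Q\omega_Qs_Q,\qquad\zeta=A\tau/\delta .
$$

Let $X(0)$ be uniform on $[0,2\pi)^d$, and suppose that

$$
A\le c_0\min\{\delta^\alpha,\tau^\beta\},\qquad\zeta\le2c_0. \tag{21}
$$

Let $\Phi$ be the flow of $\nabla\psi$. Within the cell $Q$, the trajectories are

$$
X(t)=\delta\big(2\pi\mathbf j+\Phi_{\omega_Q\zeta\phi(t/\tau-i)}(y)\big).
$$

Every particle therefore returns to its initial position at the end of each time cell.

The spatial derivatives of $s^\omega$ of order $l$ are bounded by $C_lA\delta^{1-l}$. The chain rule gives $|\partial_t^l\dot X|\le C_lA\tau^{-l}$. By (21) and the scaling bound, Assumption 1 holds. The density relative to $\mathrm{vol}$ is a Jacobian determinant of $\Phi$ at a time of size at most $\zeta$, so it equals $1+O(\zeta)$. For small $c_0$ it is at least $\max\{\underline\rho,1/2\}$, and Assumption 2 holds too.

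Changing $\omega_Q$ affects only the samples taken in the open time interval of $Q$. For each such sample, the density changes by $O(\zeta)$ on a set of volume $\delta^d$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, each such sample contributes at most $C\delta^d\zeta^2$. Whenever the total is at most $1/2$, Lemma 11 with $\underline\mu=\mathrm{vol}/2$ gives $\mathcal R\ge cA^2$.

*Step 2: The time-step term.* Take $\tau=h$, $\delta=1$, and $A=c_0h^\beta$. Then (21) holds, and every observed marginal is uniform for every $\omega$. Hence $\mathcal R\ge ch^{2\beta}$, even with exact marginals.

*Step 3: The sampling term for positive densities.* Let $\gamma_0=2+(d-2)_+/\alpha$ and $\varepsilon=n^{-1/(\gamma_0+3/\beta)}$. We show that $\mathcal R\ge c\varepsilon^2$. By Step 2 we may assume $\varepsilon\ge h^\beta$. Take

$$
A=c_0\varepsilon,\qquad1/\tau=\lfloor\varepsilon^{-1/\beta}\rfloor,\qquad1/\delta=\begin{cases}1,&d\le2,\\ \lfloor\varepsilon^{-1/\alpha}\rfloor,&d\ge3.\end{cases}
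$$

Then $h\le\varepsilon^{1/\beta}\le\tau\le2\varepsilon^{1/\beta}$ and $\delta\ge\varepsilon^{1/\alpha}$. Moreover, $\zeta\le2c_0\varepsilon^{1+1/\beta-1/\alpha}\le2c_0$, so (21) holds.

A time cell contains at most $2n\tau$ samples. The total divergence is therefore at most

$$
CnA^2\tau^3\delta^{d-2}\le Cc_0^2\,n\,\varepsilon^{\gamma_0+3/\beta}=Cc_0^2\le\tfrac12 .
$$

Thus $\mathcal R\ge c\varepsilon^2$ in both cases. This completes case (b).

*Step 4: A thin stream.* Let $\varepsilon=n^{-1/(4+3/\beta)}$. We may again assume $\varepsilon\ge h^\beta$, and we take $1/\tau=\lfloor\varepsilon^{-1/\beta}\rfloor$. Let $Z$ be a centered Gaussian variable with variance $\varepsilon^{-4}$. The function $F(z)=2\arctan(\exp z)$ is a bijection from $\mathbb R$ to $(0,\pi)$, and $F'=\sin F=1/\cosh$. Define

$$
f^\omega(t)=c_0\tau\sum_{i=0}^{1/\tau-1}\omega_i\,\phi(t/\tau-i),
$$

$$
X_1(t)=F(Z+f^\omega(t)),\qquad s^\omega(t,x)=-\dot f^\omega(t)\cos x_1 .
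$$

Let the other coordinates of $X$ be uniform, independent of $Z$, and constant in time. Then $\dot X=\nabla s^\omega(t,X)$ and $\|s^\omega(t,\cdot)\|_{C^{\alpha+1}}\le Cc_0$.

For $l\ge1$ we have $|F^{(l)}(z)|\le C_l\exp(-|z|)$ and $|\partial_t^lf^\omega|\le C_lc_0\tau^{1-l}$. Since $|f^\omega|\le1$, the chain rule gives

$$
|\partial_t^l\dot X|\le C_lc_0\tau^{-l}\exp(-|Z|),\qquad l\ge0.
$$

The density of $Z$ is at most $\varepsilon^2$, so $\mathbb E\exp(-2|Z|)\le\varepsilon^2$. By the scaling bound, the $C^\beta([0,1];L^2)$ norm of $\dot X$ is at most $Cc_0\varepsilon\tau^{-\beta}\le Cc_0$. Hence Assumption 1 holds for small $c_0$.

Observing $X_1(t)$ is equivalent to observing $Z+f^\omega(t)$. Changing $\omega_i$ shifts at most $2n\tau$ Gaussian observations, each by at most $c_0\tau$. The divergence is at most

$$
c_0^2\,n\,\tau^3\varepsilon^4\le8c_0^2\le\tfrac12 .
$$

For every $t$ and $\omega$, the density of $Z+f^\omega(t)$ is at least $c\varepsilon^2$ on $[-1,1]$. Let $\underline\mu$ be the image of $c\varepsilon^2\mathbf 1_{[-1,1]}dz$ under $F$, multiplied by the uniform law in the other coordinates. Lemma 11, with the time cells as the sets $Q$, gives

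$$
\mathcal R\ge\frac{c\,\varepsilon^2c_0^2}{8}\int_0^1|\phi'|^2\,dt\int_{-1}^1|F'|^2\,dz=c'\varepsilon^2 .
$$

In case (a), $\gamma=\max\{4,\gamma_0\}$. Steps 2, 3, and 4 together prove the claim. ∎

**Proof of Proposition 9.** Let $\psi$ be smooth and $2\pi$-periodic on $\mathbb R$, with $\psi'=1$ on $[0,3\pi/2]$. For a large constant $C'$, set

$$
M=\lceil C'h^{-1/(1-\alpha)}\rceil,\qquad A=\frac{2\pi}{Mh}.
$$

Let $X(0)$ be uniform on the set of $x\in[0,2\pi)^d$ with $Mx_1\in[0,3\pi/2]$ modulo $2\pi$. We compare the model at rest, $s^*=0$, with

$$
X(t)=X(0)+(At,0,\dots,0),\qquad s^*(t,x)=\frac AM\,\psi\big(M(x_1-At)\big).
$$

In the second model, $\dot X=\nabla s^*(t,X)$ is constant, and both norms in (2) are at most $CAM^\alpha\le2\pi C(C')^{\alpha-1}$. Since $\alpha<1$, this is at most $B$ when $C'$ is large.

Because $MAt_j=2\pi j$, the two models have the same marginals at all observation times. Every estimator therefore has the same law under both. At each time, both densities equal $4/3$ on sets of volume $3/4$, and these sets overlap in volume at least $1/2$. On the overlap, the two fields differ by a vector of length $A$. The two risks thus sum to at least

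$$
\frac43\cdot\frac12\cdot\frac{A^2}2=\frac{A^2}{3}\ge c\,h^{2\alpha/(1-\alpha)} .
$$

This proves the proposition. ∎
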